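\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{convention}{Convention}

\newcommand{\Del}{\operatorname{Del}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Approaching Erasure Capacity on Deletion Broadcast Channels via Multiscale Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary deletion channel that keeps each bit with probability $p\le0.35$ has at most a quarter of the capacity of the corresponding erasure channel. We show that this loss vanishes when one codeword serves receivers at many scales of $p$. For survival probabilities $p_1<\dots<p_K$, the erasure capacity region is $\sum_kR_k/p_k\le1$. We prove that the deletion capacity region contains all rates with $\sum_kR_k/p_k\le1-c_1\eta^{1/4}$. Here $c_1$ is an absolute constant and $\eta$ is the largest part of the sum that comes from one octave of survival probabilities. Conversely, if $p_K\le1/2$, the sum can approach one only if $\eta\to0$, and it is always at most $1-\Omega((\ln(1/p_1))^{-1/4})$. We apply these bounds to a transmitter that knows only that $p\ge e^{-\Lambda}$. The supremum of the $\rho$ for which one code delivers rate $\rho p$ at every such $p$ is $(1-\Theta(\Lambda^{-1/4}))/\Lambda$ as $\Lambda\to\infty$. To first order, this equals the value for erasures and is at least four times what time sharing achieves.
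\end{abstract}

\begin{IEEEkeywords}
Deletion channels, synchronization errors, broadcast channels, channel composition, superposition coding.
\end{IEEEkeywords}

\section{Introduction}

The binary deletion channel $\Del(d)$ keeps each input bit independently with probability $p=1-d$ and outputs the surviving subsequence. Its capacity $C(\Del(d))$ is characterized by a limit of mutual informations \cite{dobrushin}, but its value is unknown. A receiver that knew the positions of the survivors would face an erasure channel of capacity $p$. The ratio $C(\Del(d))/p$ therefore measures the price of losing synchronization.

This price is highest when deletions are frequent. Dalai \cite{dalai} showed that the ratio converges to its infimum as $d\to1$. Mitzenmacher and Drinea \cite{md} bounded it below by $0.1185$, by repeating the bits of a code for the Poisson-repetition channel, and \cite{rc} raised the constant to $0.1221$. Computer-assisted converses, such as that of \cite{fd}, have led to the bound
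\begin{align}\label{eq:quarter}
C(\Del(d))\le(1-d)/4,\qquad d\ge0.65,
\end{align}
of Soysal \cite{soysal}. See \cite{papa} for bounds over the whole range of $d$. Aghajan and Duman \cite{ad} developed the construction of \cite{md} into a method that places a repetition stage before or after a channel. They proved that the Poisson construction is optimal in the limit $d\to1$ if its parameter is allowed to tend to zero.

These constructions adapt one code to any deletion probability by stretching it in proportion to $1/p$. The transmitter must therefore know $p$. We ask what can be done when one codeword has to serve many values of $p$, either because there are several receivers or because $p$ is unknown. This is a degraded broadcast problem \cite{cover,bergmans}. For erasures it is known as priority encoding transmission. The capacity region is then $\sum_kR_k/p_k\le1$, and time sharing achieves it \cite{pet,bs}. For deletions with all $p_k\le0.35$, \eqref{eq:quarter} limits time sharing to $\sum_kR_k/p_k\le1/4$. We are not aware of an earlier scheme for this problem that improves on time sharing.

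We have two main results. First, the whole erasure bound can be approached, provided that the sum $\sum_kR_k/p_k$ is spread over many octaves of $p$. When all $p_k\le1/2$, this condition is also necessary. Second, we find the order of the remaining loss. If $p$ is only known to lie in $[e^{-\Lambda},1]$, then the best coefficient $\rho$ such that one code delivers rate $\rho p$ at every such $p$ is
\begin{align*}
\rho^*(\Lambda)=\frac{1-\Theta(\Lambda^{-1/4})}{\Lambda},\qquad\Lambda\to\infty.
\end{align*}
The value for erasures is $1/(1+\Lambda)$. Thus, although the high-deletion constant for known $p$ is undetermined and at most $1/4$, its counterpart for unknown $p$ is exactly one.

The closest earlier result that we know of is due to Huang, Niesen, and Gupta \cite{hng}. They showed that duplications and deletions change the capacity per unit energy of a Gaussian channel only by a factor equal to the mean number of copies. That result concerns vanishing power and a single receiver. Here, almost the full entropy of a binary input is divided among many weak signals. We do this with a discrete version of Eldan's stochastic localization \cite{eldan}. Our converse composes the channel with one further deletion at a time, using the fixed-length deletion channels of \cite{fd,dalai}. It also uses Han's dual total correlation \cite{han}, whose relation to product measures was studied in \cite{austin}, and the product test of Harrow and Montanaro \cite{hm}.

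Section~\ref{sec:bc} states the broadcast results, and Section~\ref{sec:unknown} treats an unknown deletion probability. Their proofs are in Sections~\ref{sec:proofbc} and~\ref{sec:proofunknown}. Section~\ref{sec:concl} contains concluding remarks.

\section{Deletion Broadcast Channels}\label{sec:bc}

We first define the channel and the two quantities that appear in our bounds.

\begin{definition}[Deletion Broadcast Channel]
Let $0<p_1<\dots<p_K\le1$. A code maps independent uniform messages $W_1,\dots,W_K$, where $W_k$ has $\lfloor nR_k\rfloor$ bits, to a codeword $X\in\{\pm1\}^n$. Receiver $k$ observes the output of $\Del(1-p_k)$ and estimates $W_k$. The tuple $R=(R_1,\dots,R_K)$ is achievable if the average error probabilities tend to zero along a sequence of codes with $n\to\infty$. The capacity region is the closure of the set of achievable tuples.
\end{definition}

A receiver can simulate any weaker receiver by deleting more bits. Hence receiver $k$ can also decode $W_1,\dots,W_{k-1}$.

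\begin{convention}
The \emph{load} of $R$ and its \emph{largest octave load} are
\begin{align*}
\cL(R)=\sum_{k}\frac{R_k}{p_k},\qquad
\eta(R)=\max_{p>0}\sum_{k:\,p\le p_k<2p}\frac{R_k}{p_k}.
\end{align*}
\end{convention}

In this notation, the erasure capacity region is $\cL(R)\le1$.

\subsection{Superposition before the Channel}

\begin{theorem}[Inner Bound]\label{thm:inner}
There is an absolute constant $c_1$ such that, for every $K$ and all $0<p_1<\dots<p_K\le1$, the capacity region contains every $R\ge0$ with
\begin{align*}
\cL(R)\le1-c_1\,\eta(R)^{1/4}.
\end{align*}
\end{theorem}

The encoder builds the bias of each input bit from many weak layers, each smooth on its own time scale. The exponent has the following informal explanation. Suppose that a layer carries $w$ nats per received bit and varies over $L$ received bits. Correlation between nearby bits then costs a fraction of order $wL$ of its rate. Describing the timing once every $T$ received bits, to accuracy $\sqrt T$, costs a fraction $1/(wT)$. The residual timing error costs a fraction $T/L^2$. All three equal $w^{1/4}$ when $L=w^{-3/4}$ and $T=w^{-5/4}$.

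\subsection{Deletion after the Channel}

A receiver with $p_K=1$ attains load one by itself, so an outer bound must keep $p_K$ away from one. We assume $p_K\le1/2$.

\begin{theorem}[Necessity of Spreading]\label{thm:spread}
For every $\eta_0>0$ there is $\Delta_0>0$, depending only on $\eta_0$, with the following property. If $p_K\le1/2$, $R$ is in the capacity region, and $\eta(R)\ge\eta_0$, then $\cL(R)\le1-\Delta_0$.
\end{theorem}

Applying Theorems~\ref{thm:inner} and~\ref{thm:spread} to multiples of a rate tuple gives a criterion for approaching the erasure boundary.

\begin{corollary}
Consider a sequence of deletion broadcast channels with $p_K\le1/2$, each with a tuple $R$ of load one. The largest $x$ such that $xR$ lies in the capacity region tends to one if and only if $\eta(R)\to0$.
\end{corollary}

The next theorem shows that the exponent in Theorem~\ref{thm:inner} cannot be improved.

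\begin{theorem}[Outer Bound]\label{thm:outer}
There is an absolute constant $c_2>0$ such that, if $p_K\le1/2$, every $R$ in the capacity region satisfies
\begin{align*}
\cL(R)\le1-c_2\bigl(\ln(1/p_1)\bigr)^{-1/4}.
\end{align*}
\end{theorem}

Combining it with Theorem~\ref{thm:inner} for equal loads gives the following.

\begin{corollary}
For $K$ receivers with survival probabilities $2^{-K},\dots,2^{-1}$, the maximum load in the capacity region is $1-\Theta(K^{-1/4})$.
\end{corollary}

\section{Deletion Channels with Unknown Deletion Probability}\label{sec:unknown}

We now consider a single receiver. The transmitter orders its data by importance and wants the decoded prefix to grow in proportion to the number of surviving bits.

\begin{definition}
Let $\rho^*(\Lambda)$ be the supremum of the $\rho$ for which there are encoders from $\lfloor n\rho\rfloor$ uniform bits to $\{\pm1\}^n$, with $n\to\infty$, having the following property. For every $p\in[e^{-\Lambda},1]$, the first $\lfloor n\rho p\rfloor$ bits can be recovered from the output of $\Del(1-p)$, with error probability tending to zero uniformly in $p$. The decoder may depend on $p$, but the encoder may not.
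\end{definition}

\begin{theorem}[Unknown Deletion Probability]\label{thm:unknown}
There is an absolute constant $c_3$ such that, for all $\Lambda\ge1$,
\begin{align*}
\frac{1-c_3\Lambda^{-1/4}}{\Lambda}\le\rho^*(\Lambda)\le\frac{1-c_2\Lambda^{-1/4}}{\Lambda}.
\end{align*}
\end{theorem}

To compare this with time sharing, suppose that a fraction $x_i$ of the block holds a code to be decoded whenever $p\ge q_i$. By \eqref{eq:quarter}, we need $\rho p\le\sum_{i:q_i\le p}x_iq_i/4$ for $e^{-\Lambda}\le p\le0.35$. Integrating against $dp/p^2$ gives $\rho(\Lambda+\ln0.35)\le1/4$. Superposition is therefore asymptotically better by a factor of at least four, even if time sharing uses capacity-achieving codes.

\section{Proofs of the Broadcast Results}\label{sec:proofbc}

\begin{convention}
In the proofs, information is measured in nats, and $h(x)$ is the entropy of a $\{\pm1\}$-valued variable with mean $x$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The notation $o(\cdot)$ refers to $n\to\infty$ with the other parameters fixed.
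\end{convention}

\subsection{Proof of the Inner Bound}

The first lemma is ordinary superposition coding \cite{bergmans}, with the usual charge for unknown block boundaries \cite{fd,dalai}.

\begin{lemma}\label{lem:super}
Let $U_1,\dots,U_K$ be conditionally independent given $U_0$, and let $X\in\{\pm1\}^n$ be jointly distributed with them. Let $Y_k$ be the output of receiver $k$. Then the capacity region contains the tuple
\begin{align*}
R_k=\frac{\bigl[I(U_k;Y_k\mid U_0,\dots,U_{k-1})-\ln(n+1)\bigr]^+}{n\ln2}.
\end{align*}
\end{lemma}

\begin{proof}
Draw $N$ independent copies of $U_0$. Given these, draw $N$ copies of $U_k$ independently for each value of $W_k$. For each message tuple, draw $N$ input blocks from the conditional law of $X$ and concatenate them. Write $I_k$ for the mutual information in the statement, and fix $\epsilon>0$.

Receiver $k$ obtains $W_1,\dots,W_{k-1}$ by simulating the weaker receivers. It then tries every value of $W_k$ and every way of cutting its output into $N$ strings of length at most $n$. It accepts a value if, for some cutting, the sum over the blocks of
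\begin{align*}
\ln\frac{P(y\mid u_0,\dots,u_k)}{P(y\mid u_0,\dots,u_{k-1})}
\end{align*}
exceeds $N(I_k-\epsilon)$. Cuttings with a zero denominator are discarded. By the law of large numbers, the true message is accepted with probability tending to one. For a false message and a given cutting, the product of the ratios has mean at most one over the random codeword. By Markov's inequality, this pair is accepted with probability at most $e^{-N(I_k-\epsilon)}$. There are at most $(n+1)^N$ cuttings, and a union bound completes the proof.
\end{proof}

Fix a small $w>0$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\sqrt2\,\varepsilon\sin(\pi\phi)$, where $\varepsilon$ is a uniform sign and $\phi$ is independent and uniform on $[0,1)$. Thus $\xi_i$ is symmetric and has variance one. Starting from $\theta_0=0$, define the martingale
\begin{align}\label{eq:rec}
\theta_i=\theta_{i-1}+\delta_i(1-\theta_{i-1}^2)\xi_i,\qquad
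u_i=\E[1-\theta_{i-1}^2],\qquad\delta_i=\sqrt{2w/u_i}.
\end{align}
Put $H_i=\E h(\theta_i)$, and stop at the first index $M$ with $H_M\le w^{1/4}$.

\begin{lemma}\label{lem:steps}
For sufficiently small $w$, the index $M$ is finite, $|\theta_i|<1$ for $i\le M$, and
\begin{align*}
u_1\ge\dots\ge u_M\ge cw^{3/8},\qquad
Mw\ge\ln2-Cw^{1/4},\qquad
\sum_{i\le M}wu_i^{-1/2}\le C.
\end{align*}
\end{lemma}

\begin{proof}
The $u_i$ are nonincreasing because $\theta_i$ is a martingale. Since $h(x)\le C(1-x^2)^{2/3}$, Jensen's inequality gives
\begin{align}\label{eq:uH}
u_i\ge cH_{i-1}^{3/2}\ge cw^{3/8},\qquad i\le M.
\end{align}
Hence $\delta_i^2\le Cw^{5/8}$. Step $i$ has size at most $2\sqrt2\,\delta_i(1-|\theta_{i-1}|)$, so $|\theta_i|<1$ by induction.

We have $-2h''(x)=(1-x)^{-1}+(1+x)^{-1}$. For $|y|\le2\sqrt2\,\delta_i(1-|x|)$, the average of $-h''(x+y)$ and $-h''(x-y)$ therefore lies between $(1-x^2)^{-1}$ and $(1-x^2)^{-1}(1-8\delta_i^2)^{-1}$. Taylor's formula, the symmetry of $\xi_i$, and $\delta_i^2u_i/2=w$ give
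\begin{align*}
w\le H_{i-1}-H_i\le\frac{w}{1-8\delta_i^2}.
\end{align*}
The left inequality shows that $M$ is finite. Summing the right one gives the bound on $Mw$. Finally, by \eqref{eq:uH},
\begin{align*}
\sum_{i\le M}wu_i^{-1/2}\le C\sum_{i\le M}(H_{i-1}-H_i)H_{i-1}^{-3/4}\le C\int_0^{\ln2}x^{-3/4}\,dx,
\end{align*}
which is finite.
\end{proof}

We now run this martingale at every position. Let $M'\le M$, and let $q_1,\dots,q_{M'}\in(0,1]$ satisfy $q_{i+1}\ge2q_i$. Layer $i$ is intended for survival probability $q_i$. Set
\begin{align*}
L_i=w^{-3/4}u_i^{1/2},\qquad\ell_i=L_i/q_i,
\end{align*}
so that $\ell_{i+1}\le\ell_i/2$. Take independent uniform phases $\phi_i\in[0,1)$ and independent uniform signs $\varepsilon_i=(\varepsilon_{i,b})_{b\in\mathbb Z}$. Let $\psi(x)=\sqrt2\sin(\pi x)$ on $[0,1]$ and $\psi(x)=0$ elsewhere. For real $t$, put
\begin{align*}
\psi_{i,b}(t)=\psi(t/\ell_i+\phi_i-b),\qquad
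\xi_i(t)=\sum_b\varepsilon_{i,b}\psi_{i,b}(t).
\end{align*}
Define $\theta_i(t)$ by \eqref{eq:rec} with $\xi_i(t)$ in place of $\xi_i$. For each $t$, this process has the law of the scalar martingale. Given all phases and signs, let $X_1,X_2,\dots$ be independent signs with means $\theta_{M'}(1),\theta_{M'}(2),\dots$.

The function $\xi_i$ has Lipschitz constant $\sqrt2\pi/\ell_i$. Hence
\begin{align}\label{eq:xi}
\E[\xi_i(t)\xi_i(t')]\ge1-\pi^2(t-t')^2/\ell_i^2.
\end{align}
Let $e_i=\E(\theta_i(t)-\theta_i(t'))^2$. Orthogonality of martingale increments gives $e_i\le(1+8\delta_i^2)e_{i-1}+8\pi^2w(t-t')^2/\ell_i^2$. Since $8\delta_i^2\le1$ and $\ell_i^{-2}\ge4\ell_{i-1}^{-2}$, induction yields
\begin{align}\label{eq:smooth}
\E(\theta_i(t)-\theta_i(t'))^2\le16\pi^2w(t-t')^2/\ell_i^2.
\end{align}

\begin{lemma}[Rate of One Layer]\label{lem:layer}
Let $Y$ be the output of $\Del(1-q_i)$ on input $X_1\cdots X_n$, and let $\phi$ denote all the phases. For an absolute constant $C_0$ and all sufficiently small $w$,
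\begin{align*}
\liminf_{n\to\infty}\frac{I(\varepsilon_i;Y\mid\phi,\varepsilon_1,\dots,\varepsilon_{i-1})}{nq_i}
\ge r_i:=w\bigl(1-C_0w^{1/4}u_i^{-1/2}\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Write $p=q_i$, $L=L_i$, $\ell=\ell_i$, $\delta=\delta_i$, and $\theta=\theta_{i-1}$. Put $T=\lceil L/\sqrt w\rceil$ and $m=\lfloor np\rfloor$. By Lemma~\ref{lem:steps}, $L\ge w^{-1/2}$, so $L\le T\le2L^2$.

Apply the deletions to the infinite input, and let $0=S_0<S_1<S_2<\cdots$, where $S_a$ is the position of the $a$th survivor. On average, only $O(\sqrt n)$ of the symbols $X_{S_1},\dots,X_{S_m}$ are missing from $Y$. It suffices to prove the bound with these $m$ symbols in place of $Y$.

\emph{Timing information.} Reveal the integers $Z_j=\lfloor pS_{jT}/\sqrt T\rfloor$ for $0\le j\le m/T$. Each increment $Z_j-Z_{j-1}$ has mean squared distance at most $4$ from $\sqrt T$, and hence has bounded entropy. Revealing the $Z_j$ therefore adds at most $Cm/T$ to the mutual information.

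For $a=jT+r$ with $0\le r<T$, say that $a$ lies in group $j$, and set $\hat S_a=(\sqrt TZ_j+r)/p$. The variables $p(S_a-S_{a-1})$ are i.i.d., with mean one and uniformly bounded fourth moment. Thus
\begin{align}\label{eq:timing}
\E\bigl(p(S_a-\hat S_a)\bigr)^4\le CT^2.
\end{align}
Let $N_a$ be the number of indices $a'\le m$ with $|\hat S_{a'}-\hat S_a|<\ell$. Each group contains at most $2L+1$ of them. Group $j'$ contains none unless $|S_{j'T}-S_{jT}|\le3T/p$. On either side of $S_{jT}$, the number of survivors within this distance is stochastically dominated by a binomial variable of mean at most $3T$. The number of contributing groups thus has bounded second moment, and
\begin{align}\label{eq:crowd}
\E N_a^2\le CL^2.
\end{align}

\emph{A correlation receiver.} The statistics
\begin{align*}
Q_b=\delta\sum_{a=1}^m\psi_{i,b}(\hat S_a)\bigl(X_{S_a}-\theta(\hat S_a)\bigr)
\end{align*}
are functions of the phases, the earlier layers, the $Z_j$, and the received symbols. Bound the conditional entropy of $\varepsilon_{i,b}$ by its cross entropy with the distribution $e^{\pm Q_b}/(2\cosh Q_b)$. The signs are independent and $\ln\cosh x\le x^2/2$, so the information about $\varepsilon_i$ is at least
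\begin{align}\label{eq:var}
\E\sum_b\varepsilon_{i,b}Q_b-\frac12\E\sum_bQ_b^2.
\end{align}
The positions are independent of the input. By \eqref{eq:rec}, \eqref{eq:xi}, and \eqref{eq:timing}, the first term is
\begin{align}\label{eq:signal}
\delta^2u_i\sum_{a=1}^m\E[\xi_i(\hat S_a)\xi_i(S_a)]\ge2wm\bigl(1-CT/L^2\bigr).
\end{align}

For the second term, let $\Psi_l(t,t')=\sum_b\psi_{l,b}(t)\psi_{l,b}(t')$. This kernel lies in $[0,2]$, vanishes for $|t-t'|\ge\ell_l$, and satisfies $\E\Psi_l(t,t)=1$. Put $D_a=X_{S_a}-\theta(S_a)$ and $B_a=\theta(S_a)-\theta(\hat S_a)$. Let $\mathcal G$ be generated by the positions, the phases, and $\varepsilon_1,\dots,\varepsilon_{i-1}$. Since $\E[D_a\mid\mathcal G]=0$,
\begin{align*}
\E\sum_bQ_b^2=\delta^2\sum_{a,a'}\E\bigl[\Psi_i(\hat S_a,\hat S_{a'})(D_aD_{a'}+B_aB_{a'})\bigr].
\end{align*}
The terms $D_a^2$ contribute exactly $\delta^2u_im=2wm$. For $a\ne a'$, orthogonality of the increments gives
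\begin{align*}
\E[D_aD_{a'}\mid\mathcal G]=\sum_{l=i}^{M'}\delta_l^2\Psi_l(S_a,S_{a'})\,
\E\bigl[(1-\theta_{l-1}(S_a)^2)(1-\theta_{l-1}(S_{a'})^2)\mid\mathcal G\bigr].
\end{align*}
This is nonnegative, and its mean given the positions is at most $4w\sum_{l\ge i}\ind\{|S_a-S_{a'}|<\ell_l\}$. The expected number of ordered pairs at distance less than $\ell_l$ is at most $2mp\ell_l$, and $p\sum_{l\ge i}\ell_l\le2L$. These terms therefore contribute at most $C\delta^2wmL$.

Finally, by \eqref{eq:smooth}, \eqref{eq:timing}, \eqref{eq:crowd}, and the Cauchy--Schwarz inequality, the terms $B_aB_{a'}$ contribute at most
\begin{align*}
2\delta^2\sum_a\E[N_aB_a^2]\le C\delta^2w\sum_a\frac{\E[N_a(S_a-\hat S_a)^2]}{\ell^2}
\le C\delta^2wm\frac TL\le C\delta^2wmL.
\end{align*}
Substitute these bounds and \eqref{eq:signal} into \eqref{eq:var}, and subtract $Cm/T$. The information per received symbol is at least
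\begin{align*}
w\left(1-C\left(\frac{T}{L^2}+\delta^2L+\frac1{wT}\right)\right).
\end{align*}
Each of the three error terms is at most $2w^{1/4}u_i^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
The case $R=0$ is trivial. By taking $c_1$ large, we may assume that $w=2\eta(R)$ is sufficiently small. Lemma~\ref{lem:steps} then gives $r_i\ge w/2$ for all $i$, and
\begin{align*}
\sum_{i\le M}r_i\ge\ln2-Cw^{1/4}\ge\cL(R)\ln2.
\end{align*}
Partition $[0,\cL(R)\ln2)$ into consecutive intervals, the $k$th of length $(R_k/p_k)\ln2$. Draw $v$ uniformly from $[0,1)$, and put $x_i=r_1+\dots+r_{i-1}+vr_i$. If $x_i$ lies in interval $k$, assign layer $i$ to receiver $k$ and set $q_i=p_k$. Omit the layers whose points lie beyond the last interval.

Consecutive points are at least $w/2=\eta(R)$ apart. The receivers with $q_i\le p_k<2q_i$ occupy an interval of length at most $\eta(R)\ln2$. Hence $q_{i+1}\ge2q_i$, and Lemma~\ref{lem:layer} applies to each of the finitely many assignments.

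Apply Lemma~\ref{lem:super} with $U_0=(v,\phi)$. Take $U_k=\varepsilon_i$ if layer $i$ is assigned to receiver $k$, and take $U_k$ constant if no layer is. As $n\to\infty$, receiver $k$ obtains at least
\begin{align*}
\frac{p_k}{\ln2}\sum_ir_i\Pr(x_i\text{ lies in interval }k)=R_k
\end{align*}
bits per input symbol.
\end{proof}

\subsection{Entropy Produced by One Deletion}

By continuity, it suffices to prove both outer bounds for achievable tuples. Fix such a tuple and a sequence of codes, with $p_K\le1/2$, and put
\begin{align*}
\Delta=(1-\cL(R))\ln2.
\end{align*}
Let $Y^{(m)}$ be the subsequence of $X$ on a uniformly chosen set of $m$ positions. For a collection $W$ of messages, let
\begin{align*}
f(m,W)=H(Y^{(m)}\mid W)/m.
\end{align*}

We use the Hellinger distance $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which satisfies $\Hel^2(P,Q)\le D(P\|Q)$. For the law $\nu$ of a binary vector $V=(V_0,\dots,V_B)$, the dual total correlation is
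\begin{align*}
\cD(\nu)=H(V)-\sum_iH(V_i\mid V_{-i})=\sum_iI(V_i;V_{>i}\mid V_{<i}),
\end{align*}
where $V_{-i}$ is $V$ with coordinate $i$ removed. Let $\sigma(\nu)$ be the squared Hellinger distance between the laws of $(V_0,\dots,V_{B-1})$ and $(V_1,\dots,V_B)$. The next lemma shows that one more deletion raises the entropy per symbol, by an amount that controls both quantities.

\begin{lemma}\label{lem:one}
Let $m\ge2$, $Y=Y^{(m)}$, and $\gamma=f(m-1,W)-f(m,W)$. Then $\gamma\ge0$. Moreover, for $B\ge1$, let $\nu_j$ be the conditional law of $(Y_j,\dots,Y_{j+B})$ given $(W,Y_{<j})$. Then
\begin{align*}
\sum_{j\le m-B}\E\bigl[\cD(\nu_j)+B\sigma(\nu_j)\bigr]\le4B\,m(m-1)\gamma.
\end{align*}
\end{lemma}

\begin{proof}
Let $J$ be independent and uniform on $\{1,\dots,m\}$. The pair $(W,Y_{-J})$ has the law of $(W,Y^{(m-1)})$. Therefore,
\begin{align}
m(m-1)\gamma&=mI(J;Y_{-J}\mid W)+\sum_jH(Y_{-j}\mid W)-(m-1)H(Y\mid W)\nonumber\\
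&=mI(J;Y_{-J}\mid W)+\sum_iI(Y_i;Y_{>i}\mid Y_{<i},W).\label{eq:prod}
\end{align}
In particular, $\gamma\ge0$. The quantity $\E\cD(\nu_j)$ is at most the part of the last sum with $j\le i\le j+B$. Each term is thus used at most $B+1$ times.

Let $P_j$ be the law of $(W,Y_{-j})$, and let $\bar P$ be the average of these laws. Then $\sum_jD(P_j\|\bar P)=mI(J;Y_{-J}\mid W)$. Keeping $W$ and the first $j+B-1$ symbols turns $P_j$ into the law of $(W,Y_{<j},Y_{j+1},\dots,Y_{j+B})$. It turns $P_{j+B}$ into the law of $(W,Y_{<j},Y_j,\dots,Y_{j+B-1})$. These two laws have the same marginal on $(W,Y_{<j})$, so
\begin{align*}
\E\sigma(\nu_j)\le\Hel^2(P_j,P_{j+B})\le2D(P_j\|\bar P)+2D(P_{j+B}\|\bar P).
\end{align*}
Summing over $j$ and using \eqref{eq:prod} proves the lemma.
\end{proof}

Write $W^k=(W_1,\dots,W_k)$ and $m_k=\lceil np_k+n^{2/3}\rceil$. The output length of receiver $k$ is independent of the messages and exceeds $m_k$ with probability $o(1)$. Fano's inequality and data processing give
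\begin{align}\label{eq:fano}
f(m_k,W^{k-1})-f(m_k,W^k)\ge(R_k/p_k)\ln2-o(1).
\end{align}
Let $W(m)=(W_k:m_k<m)$, and put $\gamma_m=f(m-1,W(m))-f(m,W(m))$ for $m\ge2$, with $\gamma_0=\gamma_1=0$.

Now increase $m$ from $1$ to $n$, adding $W_k$ to the conditioning on reaching $m_k$. Along this path, $f$ starts at no more than $\ln2$, never increases, and stays nonnegative. The drops \eqref{eq:fano} total at least $\ln2-\Delta-o(1)$. Consequently,
\begin{align}
\textstyle\sum_m\gamma_m&\le\Delta+o(1),\label{eq:budget}\\
f(m,\emptyset)&\ge\ln2-\Delta-o(1)&&\text{for }m\le m_1,\label{eq:low}\\
f(m,W^K)&\le\Delta+o(1)&&\text{for }m\ge m_K.\label{eq:high}
\end{align}
In particular, $\Delta\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Fix an integer $B\ge1$. Given $(V_0,\dots,V_B)\sim\nu$, keep each of $V_0,\dots,V_{B-1}$ independently with probability $1/5$. Let $N_+$ and $N_-$ count the kept symbols of each sign, and define
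\begin{align*}
F(\nu)=5\,\E\ln\binom{N_++N_-}{N_+}-H(V_0,\dots,V_{B-1}).
\end{align*}
If $\cD(\nu)=\sigma(\nu)=0$, then $\nu$ is an i.i.d.\ law. In that case the expectation is the entropy of the kept string given $(N_+,N_-)$. This is at most its entropy given its length, which is $BH(V_0)/5$, so $F(\nu)\le0$. The functions $F$, $\cD$, and $\sigma$ are continuous on a compact simplex. Hence there is a constant $C_B$ such that
\begin{align}\label{eq:compact}
F(\nu)\le1+C_B(\cD(\nu)+\sigma(\nu))\quad\text{for all }\nu.
\end{align}

Let $p$ be the largest survival probability in an octave attaining $\eta(R)$. Since $\ln(4/3)>1/4$, \eqref{eq:budget} provides an $m\in[3np/2,2np]$ with $(m-1)\gamma_m\le4\Delta+o(1)$. All receivers of the octave have $m/4<m_k<m$. Following the path between these lengths gives
\begin{align}\label{eq:octave}
\eta(R)\ln2\le f(\lfloor m/4\rfloor,\emptyset)-f(m,W(m))+o(1).
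\end{align}

Obtain $Y'$ by keeping each symbol of $Y^{(m)}$ with probability $1/5$. As $f(\cdot,\emptyset)$ is nonincreasing, $5H(Y')\ge mf(\lfloor m/4\rfloor,\emptyset)-o(n)$. Next cut $Y^{(m)}$ into blocks of length $B$. Describe the kept part of each block by its two counts and their arrangement. Apply \eqref{eq:compact} to the conditional law $\nu_j$ at the start of each block. The chain rule and Lemma~\ref{lem:one} give
\begin{align*}
5H(Y')-H(Y^{(m)}\mid W(m))\le\frac mB\bigl(10\ln(B+1)+1\bigr)+4BC_B\,m(m-1)\gamma_m+o(n).
\end{align*}
Together with \eqref{eq:octave}, this yields
\begin{align*}
\eta(R)\ln2\le\frac{10\ln(B+1)+1}{B}+16BC_B\Delta.
\end{align*}
Choosing $B$ so that the first term is at most $(\eta_0\ln2)/2$ proves the theorem.
\end{proof}

\subsection{Proof of the Outer Bound}

To obtain the exponent $1/4$, we replace compactness by estimates that hold for long windows. We use the following theorem.

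\begin{theorem}[Product Test \cite{hm}]\label{thm:hm}
Let $x$ be a unit vector in $(\mathbb C^2)^{\otimes N}$. For $S\subseteq\{1,\dots,N\}$, view $x$ as a matrix with rows indexed by the coordinates in $S$. Let $\Pi_S$ be the sum of the fourth powers of its singular values. There is a product unit vector $y$ with
\begin{align*}
1-|\langle x,y\rangle|^2\le C\Bigl(1-2^{-N}\sum_S\Pi_S\Bigr),
\end{align*}
where $C$ does not depend on $N$.
\end{theorem}

\begin{lemma}\label{lem:product}
For every law $\nu$ of a binary vector, there is a product law $\mu$ with $\Hel^2(\nu,\mu)\le C\cD(\nu)$.
\end{lemma}

\begin{proof}
The chain rule gives $H(V_S\mid V_{S^c})\ge\sum_{i\in S}H(V_i\mid V_{-i})$, and likewise for $S^c$. Hence $I(V_S;V_{S^c})\le\cD(\nu)$. For $x=\sqrt\nu$, the largest singular value across $S$ is at least
\begin{align*}
\langle\sqrt\nu,\sqrt{\nu_S\otimes\nu_{S^c}}\rangle\ge e^{-I(V_S;V_{S^c})/2},
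\end{align*}
by Jensen's inequality. Thus $\Pi_S\ge1-2\cD(\nu)$. Take $y$ from Theorem~\ref{thm:hm}, and let $\mu=|y|^2$ entrywise. Then $\Hel^2(\nu,\mu)\le2(1-|\langle x,y\rangle|^2)\le C\cD(\nu)$.
\end{proof}

We also need two standard moment bounds. Let the $\zeta_i$ be independent, centered, and bounded by $2$. Burkholder's inequality \cite{burk}, applied once and twice respectively, gives
\begin{align}\label{eq:burk}
\Bigl\|\sum_ib_i\zeta_i\Bigr\|_{20}^2\le C\sum_ib_i^2,\qquad
\Bigl\|\sum_{i<j}b_{ij}\zeta_i\zeta_j\Bigr\|_{20}^2\le C\sum_{i<j}b_{ij}^2.
\end{align}
M\'oricz's maximal inequality \cite{moricz} implies the following for any finite sequence of random variables $x_a$ and numbers $b_a\ge0$, where $J$ ranges over intervals:
\begin{align}\label{eq:moricz}
\Bigl\|\sum_{a\in J}x_a\Bigr\|_{20}^2\le\sum_{a\in J}b_a\ \text{ for all }J
\quad\Longrightarrow\quad
\Bigl\|\max_J\Bigl|\sum_{a\in J}x_a\Bigr|\Bigr\|_{20}^2\le C\sum_ab_a.
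\end{align}

We next define a statistic that detects variation at one scale. For an integer $s\ge1$, put $L=s^3$ and $T=s^5$. Let $G_1<G_2<G_3$ be the first three success times in independent trials with success probability $1/L$, and let $G_0=0$. For a string $Y$ of length $m$, define
\begin{align*}
z_a^{(s)}=\E_G\bigl[\ind\{a+G_3\le m\}\,(Y_a-Y_{a+G_3})(Y_{a+G_1}-Y_{a+G_2})\bigr].
\end{align*}
Given $A\ge1$, call an index $j\in\{1,\dots,m\}$ \emph{marked} if $|\sum_{a\in J}z_a^{(s)}|>As$ for some interval $J\subseteq[j,j+T)\cap[1,m]$. Finally, let
\begin{align*}
g(p)=\frac1{np}\sum_m\binom nmp^m(1-p)^{n-m}\,m(m-1)\gamma_m.
\end{align*}
The beta integral and \eqref{eq:budget} give
\begin{align}\label{eq:gint}
\int_0^1g(p)\frac{dp}{p}=\sum_m\gamma_m\le\Delta+o(1).
\end{align}

\begin{lemma}\label{lem:marks}
The expected number of marked indices in the output of $\Del(1-p)$ is at most $Cnp\,(A^{-20}+Tg(p))+3T$.
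\end{lemma}

\begin{proof}
Condition on the output length $m$. Fix $j\le m-3T$, and let $\nu$ be the law of $(V_0,\dots,V_{3T})=(Y_j,\dots,Y_{j+3T})$ given $(W(m),Y_{<j})$. Put $\epsilon=\cD(\nu)+T\sigma(\nu)$. We show that the conditional probability that $j$ is marked is at most $C(A^{-20}+\epsilon)$. Lemma~\ref{lem:one} with $B=3T$, averaged over $m$, then gives the result. We may assume that $\epsilon$ and $1/A$ are below a small absolute constant.

For $0\le a<T$, set
\begin{align*}
\tilde z_a=\E_G\bigl[\ind\{G_3\le T\}(V_a-V_{a+G_3})(V_{a+G_1}-V_{a+G_2})\bigr].
\end{align*}
Since $\E G_3^2\le12L^2$, we have $\sum_{a<T}|z^{(s)}_{j+a}-\tilde z_a|\le4T\Pr(G_3>T)\le48s$. It therefore suffices to bound the probability of the event $\mathcal E$ that $\max_J|\sum_{a\in J}\tilde z_a|>As/2$.

\emph{The means vary slowly.} Take $\mu$ from Lemma~\ref{lem:product}, and let $\vartheta_i$ be its coordinate means. Let $1\le r\le\sqrt T$. By the triangle inequality, the laws of $(V_0,\dots,V_{2T-1})$ and $(V_r,\dots,V_{r+2T-1})$ under $\nu$ are within Hellinger distance $r\sqrt{\sigma(\nu)}\le\sqrt\epsilon$. Under $\mu$, they are thus within distance $C\sqrt\epsilon\le1$, and their Bhattacharyya coefficient is at least $1/2$. This coefficient factors over the coordinates, and factor $i$ is at most $\exp(-(\vartheta_{i+r}-\vartheta_i)^2/8)$. Hence $\sum_{i<2T}(\vartheta_{i+r}-\vartheta_i)^2\le8\ln2$. Splitting a general lag $r$ into steps of length at most $\sqrt T$ gives
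\begin{align*}
\sum_{i:\,i+r<2T}(\vartheta_{i+r}-\vartheta_i)^2\le C(1+r^2/T).
\end{align*}
Define
\begin{align*}
v_a=\E_G\bigl[\ind\{G_3\le T\}\bigl((\vartheta_a-\vartheta_{a+G_3})^2+(\vartheta_{a+G_1}-\vartheta_{a+G_2})^2\bigr)\bigr].
\end{align*}
It follows that $\sum_{a<T}v_a\le C(1+L^2/T)\le Cs$.

\emph{Fluctuations under $\mu$.} Write $V_i=\vartheta_i+\zeta_i$, and expand $\sum_{a\in J}\tilde z_a$ in the $\zeta_i$. The constant part has absolute value at most $\sum_av_a\le Cs$.

The linear part consists of four sums. In each, the coefficient of $\zeta_i$ has the form $\sum_{a\in J}\E_G[\ind\{a+G_k=i\}D_a]$, where $k\in\{0,1,2,3\}$ and $\E_GD_a^2\le v_a$. Since $\sum_a\Pr(a+G_k=i)\le1$, the Cauchy--Schwarz inequality bounds the sum of the squared coefficients by $\sum_{a\in J}v_a$.

The quadratic part also consists of four sums, each involving $\zeta_{a+G_k}\zeta_{a+G_l}$ for some $k<l$. In each, the coefficient of $\zeta_i\zeta_{i+r}$ has absolute value at most $\Pr(G_l-G_k=r)\le1/L$. These absolute values total at most $|J|$, so the squared coefficients total at most $|J|/L$.

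By \eqref{eq:burk}, the hypothesis of \eqref{eq:moricz} holds for the centered $\tilde z_a$ with $b_a=C(v_a+1/L)$. As $\sum_{a<T}b_a\le Cs^2$, we obtain $\|\max_J|\sum_{a\in J}\tilde z_a|\|_{20}\le Cs$ under $\mu$. Hence $\mu(\mathcal E)\le CA^{-20}$. Finally, $\nu(\mathcal E)\le2\mu(\mathcal E)+2\Hel^2(\nu,\mu)\le C(A^{-20}+\epsilon)$.
\end{proof}

The mean of the statistic is a derivative. Define
\begin{align*}
\alpha(r)=\frac1n\sum_{t\le n-r}\E[X_tX_{t+r}],\qquad
\Phi(\omega)=\sum_{r\ge1}\alpha(r)\,\omega(1-\omega)^{r-1}.
\end{align*}
For the output $Y$ of $\Del(1-\omega)$, summing over pairs of input positions gives
\begin{align*}
\E\sum_aY_aY_{a+1}=n\omega\Phi(\omega),\qquad
\E\sum_aY_aY_{a+2}=n\sum_{r\ge2}\alpha(r)(r-1)\omega^3(1-\omega)^{r-2}.
\end{align*}
The difference is $n\omega^2\Phi'(\omega)$. Since $z_a^{(1)}=(Y_a-Y_{a+3})(Y_{a+1}-Y_{a+2})$ except at the last three indices,
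\begin{align}\label{eq:deriv}
\E\sum_az_a^{(1)}=2n\omega^2\Phi'(\omega)+O(1).
\end{align}

Lemma~\ref{lem:marks} bounds how often the statistic is large, but not how large it can be. We handle this with a stopping argument of Calder\'on--Zygmund type. Wherever the statistic is large, we delete more bits and pass to shorter windows.

\begin{lemma}\label{lem:scale}
Let $s_0$ be a power of two and $0<\omega\le s_0^{-3}$. Then
\begin{align*}
\omega\Phi'(\omega)\le Cs_0^{-4}+C\sum_{s=1,2,4,\dots,s_0}s_0^{3/4}s^{1/4}g(s^3\omega)+\frac{C(s_0)}{n\omega},
\end{align*}
where $C(s_0)$ depends only on $s_0$.
\end{lemma}

\begin{proof}
Keep each input position with probability $s_0^3\omega$ to form the sample at level $s_0$. Form level $s/2$ by keeping each position of level $s$ with probability $1/8$. Level $s$ is then an output of $\Del(1-s^3\omega)$. Let $\mathcal F_s$ be generated by $X$ and the position sets at levels $s_0,\dots,s$. For a real interval $I$, define
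\begin{align*}
Z_s(I)=s^{-3}\sum_az_a^{(s)},
\end{align*}
where the statistic is computed from the level-$s$ output and the sum is over the symbols whose input positions lie in $I$. Given $\mathcal F_s$, level $1$ keeps each of the level-$s$ symbols independently with probability $s^{-3}$. Thus $Z_s(I)=\E[Z_1(I)\mid\mathcal F_s]$, and
\begin{align}\label{eq:mart}
Z_s(I)=\E[Z_{s/2}(I)\mid\mathcal F_s],\qquad s\ge2.
\end{align}

The \emph{cells} of level $s$ are the intervals $((i-1)s^2/\omega,is^2/\omega]$ that meet $[1,n]$. Each contains at most four cells of level $s/2$. Put
\begin{align*}
A_s=(s_0/s)^{1/4},\qquad\tau_s=4A_s^2s^{-2}.
\end{align*}
Call a level-$s$ cell \emph{bad} if $Z_s(I)>\tau_s$, and let $\beta_s$ be the expected number of bad cells.

\emph{Counting bad cells.} Write $A=A_s$ and $T=s^5$. Call a cell \emph{regular} if it contains at most $AT$ samples and the preceding $\lceil A\rceil$ cells together contain at least $T$ samples. The sample count of a complete cell is binomial, with mean between $T/2$ and $2T$. By the Chernoff bound, each cell other than the first $\lceil A\rceil$ is irregular with probability at most $Ce^{-cA}$.

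Split the samples of a bad regular cell into at most $3A$ consecutive groups, each of size at most $\lceil T/2\rceil$. The $z_a^{(s)}$ in the cell sum to more than $4A^2s$, so some group has sum greater than $As$. This group marks at least $T/2$ indices, all belonging to the cell or to the preceding $\lceil A\rceil$ cells. Each index is counted by at most $\lceil A\rceil+1$ cells. Lemma~\ref{lem:marks} with $p=s^3\omega$ now gives
\begin{align}\label{eq:bad}
\beta_s\le Cn\omega\bigl(A_s^{-19}s^{-2}+A_ss^3g(s^3\omega)\bigr)+C(s_0).
\end{align}

\emph{Stopping.} Call a cell \emph{active} if all larger cells containing it are bad. In particular, all cells of level $s_0$ are active. Let $\Sigma_s$ be the expected sum of $Z_s(I)$ over the active cells of level $s$. Then $\Sigma_{s_0}$ is the left side of \eqref{eq:deriv}.

An active cell that is not bad contributes at most $\tau_s$. The event that a cell is active and bad belongs to $\mathcal F_s$. For $s\ge2$, \eqref{eq:mart} therefore shows that such cells together contribute exactly $\Sigma_{s/2}$. At level $1$, $Z_1(I)$ is at most four times the sample count of $I$, so a bad cell contains more than $\sqrt{s_0}$ samples. Hence $\E[Z_1(I)\ind\{I\text{ is bad}\}]\le Cs_0^{-4}$. The expected number of active cells at level $s/2$ is at most $4\beta_s$, and $\tau_{s/2}\le6\tau_s$. Iterating gives
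\begin{align*}
\Sigma_{s_0}\le Cn\omega s_0^{-4}+C\sum_{s=2,4,\dots,s_0}\tau_s\beta_s+C(s_0).
\end{align*}
By \eqref{eq:bad},
\begin{align*}
\tau_s\beta_s\le Cn\omega\bigl(s_0^{-4}(s/s_0)^{1/4}+s_0^{3/4}s^{1/4}g(s^3\omega)\bigr)+C(s_0).
\end{align*}
Summing the geometric series and using \eqref{eq:deriv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
We first show that, when $\Delta$ is small, $\Phi$ rises from near zero to near one.

Let $Y$ be the output of receiver $1$. By \eqref{eq:low}, $H(Y)\ge np_1(\ln2-\Delta)-o(n)$. The string $Y$ is determined by its length, its first symbol, and the products $Y_aY_{a+1}$. Subadditivity and concavity of entropy give $H(Y)\le np_1h(\Phi(p_1))+o(n)$, as in the run-counting bound of \cite{ad}. Since $h(x)\le\ln2-x^2/2$,
\begin{align}\label{eq:left}
\Phi(p_1)\le\sqrt{2\Delta}+o(1).
\end{align}

Next let $Y$ be the output of $\Del(1/3)$, followed by an end symbol. Its length exceeds $m_K$ with probability $1-o(1)$, so \eqref{eq:high} gives $H(Y\mid X)\le n\Delta+o(n)$. In the chain rule for $H(Y\mid X=x)$, condition each symbol also on the positions of all earlier survivors. Position $t$ survives with probability $2/3$. If $x_{t+1}\ne x_{t+2}$, the next output symbol then takes each sign with probability at least $2/9$. Each such $t$ contributes at least a positive constant to the entropy. The expected number of sign changes in $X$ is therefore at most $Cn\Delta+o(n)$. It follows that $1-\alpha(r)\le r(C\Delta+o(1))$ uniformly in $r$, and hence
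\begin{align}\label{eq:right}
\Phi(\omega)\ge1-(C\Delta+o(1))/\omega.
\end{align}

Let $\Lambda=\ln(1/p_1)$, and fix $\kappa\ge1$ and $\omega_*\in(0,1)$. For each $\omega$, apply Lemma~\ref{lem:scale} with $s_0$ equal to the largest power of two not exceeding $\min\{\kappa,\omega^{-1/3}\}$. Then $s_0^{-4}\le16(\kappa^{-4}+\omega^{4/3})$. Integrate against $d\omega/\omega$ from $p_1$ to $\max\{p_1,\omega_*\}$. By \eqref{eq:gint}, the terms containing $g$ contribute at most $C\kappa\Delta+o(1)$. Using \eqref{eq:left} and \eqref{eq:right} and letting $n\to\infty$, we obtain
\begin{align*}
1\le\sqrt{2\Delta}+C_1\bigl(\Delta/\omega_*+\Lambda\kappa^{-4}+\omega_*^{4/3}+\kappa\Delta\bigr)
\end{align*}
for an absolute constant $C_1\ge1$. Choose $\omega_*=(4C_1)^{-3/4}$ and $\kappa=(4C_1\Lambda)^{1/4}$. Since $\Lambda\ge\ln2$, this gives $1/2\le\sqrt{2\Delta}+C\Lambda^{1/4}\Delta$. Therefore $\Delta\ge c\Lambda^{-1/4}$.
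\end{proof}

\section{Proof of the Result for Unknown Deletion Probability}\label{sec:proofunknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
For the lower bound, take a geometric grid $e^{-\Lambda}=p_1<\dots<p_{K+1}=1$. Set $R_1=\rho p_2$ and $R_k=\rho(p_{k+1}-p_k)$ for $2\le k\le K$. A receiver with $p\in[p_k,p_{k+1}]$ can simulate receivers $1,\dots,k$, whose total rate is $\rho p_{k+1}\ge\rho p$. As $K\to\infty$, the load tends to $\rho(1+\Lambda)$, and $\eta(R)\le2\rho$ for large $K$. Theorem~\ref{thm:inner} therefore applies whenever
\begin{align*}
\rho(1+\Lambda)<1-c_1\bigl(2/(1+\Lambda)\bigr)^{1/4}.
\end{align*}
This gives the lower bound for a suitable $c_3$.

For the upper bound, take a geometric grid $e^{-\Lambda}=p_1<\dots<p_K=1/2$. Cut the data at the prefixes decoded by these receivers. This shows that the capacity region contains the tuple with $R_1=\rho p_1$ and $R_k=\rho(p_k-p_{k-1})$ for $k\ge2$. As $K\to\infty$, its load tends to $\rho(1+\Lambda-\ln2)\ge\rho\Lambda$. Theorem~\ref{thm:outer} completes the proof.
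\end{proof}

The same argument, with grids ending at $1$ and the region $\cL(R)\le1$, gives the value $1/(1+\Lambda)$ for erasures.

\section{Conclusions}\label{sec:concl}

We showed that the loss of the binary deletion channel relative to the erasure channel depends on how the information is distributed over scales. For survival probabilities at most $1/2$, the relative loss tends to zero exactly when no octave carries a fixed share of the load. With one receiver in each of $K$ consecutive octaves starting from $1/2$, the smallest loss is of order $K^{-1/4}$. For an unknown deletion probability, we determined the leading term of the optimal rate coefficient and the order of the next term.

Our constants are not optimized, and the codes are random. The results do not determine the high-deletion constant for a single receiver. It remains open whether $\Lambda^{1/4}(1-\Lambda\rho^*(\Lambda))$ converges, and whether the layered codes can be made efficient.

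\end{document}
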